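# Computational Limits of PDE-Constrained Control with Learned Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned solution operator can replace the PDE in an optimal control problem. For linear-quadratic problems, a surrogate with uniform error $\epsilon$ determines the optimal control up to $O(\epsilon)$. We show that, in the worst case over Lipschitz surrogates, this accuracy cannot be extracted efficiently. We consider linear PDEs whose control acts on a cube of dimension $d\le3$ through an unknown gain of Hölder smoothness $s>0$.

For source control of the Poisson equation, the best error attainable with $Q\ge\epsilon^{-2d/s}$ evaluations of the surrogate and its derivatives has order $\epsilon+(\epsilon/\sqrt{\log Q})^{2s/(2s+d)}$. Even given the weights of a ReLU surrogate, no polynomial-time algorithm has error $O(\epsilon^\theta)$ with $\theta>4s/(4s+d)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For Dirichlet boundary control of the Laplace equation in a three-dimensional cube, we find the exact polynomial-time threshold under the same assumption: the exponent $2s/(2s+1)$ is attained, and no larger one is.

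## Introduction

Optimal control of a physical system usually requires many solves of its governing equation. Operator learning moves this cost offline. In the framework of Hwang et al. (2022), a network is first trained to approximate the control-to-state map (Phase 1). The frozen network is then searched for a good control (Phase 2). The framework is attractive because Phase 2 is cheap and need not know the equation.

For the Poisson equation, Hwang et al. connect the two phases by the estimate
$$\|m^*-m_h^*\|\le C\alpha^{-1}(1+\alpha^{-1/2})\|u_d\|\,\epsilon .$$
Here $m^*$ and $m_h^*$ are the exact and surrogate optimal controls, $\alpha$ is the control penalty, $u_d$ is the target, and $\epsilon$ bounds the error of a Lipschitz surrogate on the unit ball. Their proof uses the adjoint of the surrogate, so it applies to linear surrogates.

A nonlinear surrogate still contains enough information for a linear rate, since any two linear operators within $\epsilon$ of it are within $2\epsilon$ of each other. One might therefore hope that a better optimizer, a regularizer or a smoothing step would deliver this rate.

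We prove lower bounds against all efficient procedures of this kind. A procedure that knows the equation can ignore the surrogate, so something must be unknown. We leave one coefficient unknown, the gain that multiplies the control. Our contributions are as follows.

**Sharp cost of the search.** For Poisson source control, we determine the optimal error up to constants for every query budget $Q\ge\epsilon^{-2d/s}$. The linear rate requires $\exp(c\,\epsilon^{-d/s})$ queries, even with derivatives of all orders.

**Hardness when the weights are known.** We construct accurate, uniformly Lipschitz ReLU surrogates whose weights do not allow the linear rate in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The underlying control problem is strongly convex and has a fixed smooth target.

**An exact threshold.** For boundary control of the Laplace equation in three dimensions, this hardness result matches a polynomial-time algorithm. With a Lipschitz gain, the surrogate determines the control to order $\epsilon$, but the best polynomial-time exponent is $2/3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

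## Related work

**Control with learned operators.** Dong, Hintermüller, and Papafitsoros (2020) prove convergence of surrogate minimizers, with rates under derivative accuracy or exact matching of the target. Yao et al. (2025) bound the error of stationary points by value and derivative errors. Lundqvist, Hyvönen, and Oliveira (2026) remove the derivative error by an adjoint solve, which uses the equation. Our results show that efficient linear rates do require something beyond value accuracy.

**Learning unknown equations.** Boullé et al. (2024) study operator recovery from forward queries without the adjoint. Soma, Gouba, and Sawadogo (2026) give minimax bounds for learning a control from Gaussian observations. Their obstruction is missing information. Here the surrogate contains the information, and the obstruction is the cost of finding it.

**Approximately linear oracles.** Singer and Vondrák (2015) and Risteski and Li (2016) prove oracle lower bounds for approximately convex optimization. We borrow the idea of hiding a linear function on a random slab from this literature. Filmus, Moran, and Nesterova (2026) show that optimal reconstruction of a vector from adversarially perturbed linear queries takes exponentially many queries in the dimension. Our upper bound uses the same net-and-consistency principle as theirs. These results concern finite-dimensional scalar oracles. We obtain sharp rates in function space, and lower bounds that survive when the oracle is replaced by an explicit network.

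**Codes and networks.** Verification of general ReLU networks is NP-hard (Katz et al. 2017), but our networks must also be uniformly close to a PDE solution operator. Encoding NP witnesses with list-decodable codes goes back to Kumar and Sivakumar (1999). Our code adapts weighted decoding of concatenated codes (Guruswami and Sudan 2000) so that it works on every dyadic box at once. We also use wavelet soft thresholding (Donoho and Johnstone 1994), polyhedral approximation of the Euclidean norm (Ben-Tal and Nemirovski 2001), and the standard devices of signed bumps and shifted rounding grids.

## Methodology

Let $d\in\{1,2,3\}$, $D=(0,1)^d$, $D_0=[1/4,3/4]^d$ and $M=L^2(D)$. Let $e_k=2^{d/2}\prod_l\sin(\pi k_lx_l)$ for $k\in\{1,2,\dots\}^d$. States lie in a Hilbert space $U$. The known part of the physics is a bounded linear operator $K:M\to U$ such that, for some $j>0$,
$$\text{the }Ke_k\text{ are orthogonal},\qquad \lambda_k:=\|Ke_k\|\asymp|k|^{-j}.\tag{1}$$
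For Poisson source control, $K=(-\Delta)^{-1}$ and $j=2$.

Fix $s>0$. The unknown gain $a$ belongs to
$$\mathcal A_s=\{1+b:\ b=0\text{ outside }D_0,\ \|b\|_{C^s}\le1/2\}.$$
For integer $s$, the class $C^s$ requires Lipschitz derivatives of order $s-1$. The solution operator is $S_am=K(am)$, and the optimal control is
$$m_a^*=\arg\min_{m\in M}\ \tfrac12\|S_am-u_d\|^2+\tfrac\alpha2\|m\|^2,\qquad u_d=K\Big(\prod_l\sin\pi x_l\Big).$$
With $d=2$, $K=(-\Delta)^{-1}$ and $a=1$, this is the Poisson experiment of Hwang et al.

We fix a rational $\alpha>0$. We assume that $\lambda_k$ is computable to $t$ bits in time polynomial in $|k|$ and $t$, as it is in all our examples. Implicit constants may depend on $K,d,s,\alpha$ and other fixed exponents, and $\epsilon$ is sufficiently small.

### Phase 1: The accuracy guarantee

A map $G:M\to U$ is an *$\epsilon$-surrogate for $a$* if
$$\sup_{\|m\|\le1}\|G(m)-S_am\|\le\epsilon,\qquad \operatorname{Lip}(G)\le2\|K\|.$$
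These are the accuracy and Lipschitz hypotheses of Hwang et al., with a Lipschitz constant independent of $\epsilon$.

The optimal control for a linear operator $S$ is $m^*(S)=(\alpha+S^*S)^{-1}S^*u_d$. On bounded sets of operators, the resolvent identity gives
$$\|m^*(S)-m^*(S')\|\lesssim\|S-S'\|.\tag{2}$$
Hence all gains compatible with $G$ have the same optimal control up to $O(\epsilon)$.

### Phase 2: Two models of search

In both models the algorithm may be randomized, and it knows everything about the problem except $a$. Any regularizer that does not depend on $a$ can be included in the algorithm.

**Query model.** The algorithm adaptively chooses at most $Q$ points of $M$. At each point it learns the germ of $G$, and hence the value and all derivatives that exist. It then returns $\hat m$. Let $\mathcal E(\epsilon,Q)$ be the infimum, over algorithms, of the worst-case value of $\mathbb E\|\hat m-m_a^*\|$. The worst case is over $a\in\mathcal A_s$ and its $\epsilon$-surrogates. This model includes gradient descent and L-BFGS with backpropagation.

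**Network model.** The surrogate has the form
$$G(m)=\sum_{k\in\{1,\dots,R\}^d}\mathcal N_k(\bar m)\,Ke_k,$$
where $\bar m$ lists the averages of $m$ on a uniform dyadic grid and $\mathcal N$ is a ReLU network with rational weights. The algorithm receives $\mathcal N$ and $\epsilon$. It runs in time polynomial in the input length and $1/\epsilon$, and returns a rational step function $\hat m$ on a dyadic grid.

The algorithm *attains the exponent $\theta$* if, whenever $G$ is an $\epsilon$-surrogate for $a\in\mathcal A_s$, it gives $\|\hat m-m_a^*\|\le C\epsilon^\theta$ with probability at least $2/3$.

### Limits of the connection from Phase 1 to Phase 2

Set
$$\mu=\min(j,d/2),\qquad \nu=\min(j,d/4).$$

**Proposition 1.**

(a) *If $j\ne d/2$, then for every $Q\ge2$,*
$$\mathcal E(\epsilon,Q)\gtrsim\epsilon+\big(\epsilon\,(\log Q)^{-\mu/d}\big)^{s/(s+\mu)}.$$
*If $j=d/2$, this holds with $\mu$ replaced by any number in $(0,\mu)$.*

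(b) *If $j>d/2$ and $Q\ge\epsilon^{-2d/s}$, the reverse inequality holds. It is achieved by deterministic, nonadaptive value queries.*

For the lower bound, we perturb the gain by bumps with random signs. The optimal control inherits these signs at full amplitude. For any fixed input, however, the PDE averages them out, and the surrogate may omit their effect. The proofs are in Appendices B and C.

**Proposition 2.** *In the network model:*

(a) *A deterministic algorithm attains the exponent $s/(s+\mu)$ using $O(\epsilon^{-d/(s+\mu)})$ evaluations of $G$.*

(b) *If some algorithm attains an exponent $\theta>s/(s+\nu)$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Thus, if $j\le d/4$ and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the largest attainable exponent is exactly $s/(s+j)$.*

For part (b), we cannot store the signs in the weights, where the algorithm could read them. Instead, the signs encode the satisfying assignment of a formula, and the network stores only the formula and a decoder. An input that makes the perturbation visible must correlate with the signs on some dyadic box. From such an input the network decodes the assignment, checks it, and produces the correct response. On all other inputs, the unperturbed response is accurate enough. The proofs are in Appendices C and D.

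## Examples

**Source control of the Poisson equation.** Let $-\Delta u=am$ in $D$, with $u=0$ on $\partial D$ and $U=L^2(D)$. Then $j=2$, $\mu=d/2$ and $\nu=d/4$. For a Lipschitz gain on the square, Proposition 1 gives
$$\mathcal E(\epsilon,Q)\asymp\epsilon+\epsilon^{1/2}(\log Q)^{-1/4}\qquad(Q\ge\epsilon^{-4}).$$

**Boundary control of the Laplace equation.** Let $d=2$ and $\Omega=D\times(0,1)$. The state is harmonic in $\Omega$, equals $am$ on the face $D\times\{0\}$, and vanishes on the other faces. With $U=L^2(\Omega)$,
$$Ke_k=e_k(x)\,\frac{\sinh(\pi|k|(1-y))}{\sinh(\pi|k|)},\qquad\lambda_k^2\asymp|k|^{-1}.$$
Here $j=1/2=d/4$, so the two parts of Proposition 2 meet.

**Initial velocity control of the wave equation.** Let $d=1$ and $u_{tt}=u_{xx}$, with zero boundary values, $u(0)=0$ and $u_t(0)=am$. We track the state in $U=L^2((0,1)\times D)$. Then $Ke_k=e_k(x)\sin(\pi kt)/(\pi k)$, so $j=1$.

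| Problem | Best exponent with polynomially many queries | Hard with known weights above |
|---|---|---|
| Poisson source, $d\le3$ | $2s/(2s+d)$ | $4s/(4s+d)$ |
| Laplace boundary, 3D | $2s/(2s+1)$ | $2s/(2s+1)$ |
| Linear wave, 1D | $2s/(2s+1)$ | $4s/(4s+1)$ |

The exponents in the middle column are attained in polynomial time. In every row, the surrogate determines the control with exponent $1$.

## Conclusion

For the problems considered here, uniform accuracy and Lipschitz continuity in Phase 1 do not give an efficient Phase 2 with linear error, at any finite smoothness of the gain. This is unconditional in the query model, and holds in the network model unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The bounds are worst-case, and we do not claim that ordinary training produces our surrogates. When $j>d/4$, which includes Poisson source control, the exact exponent with known weights remains open between $s/(s+\mu)$ and $s/(s+\nu)$.

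## Appendix A. Preliminary estimates

Write $\|\varphi\|_r^2=\sum_k|k|^{2r}\langle\varphi,e_k\rangle^2$. Norms without a subscript are those of $M$, of $U$, or of operators. By (1) and Bessel's inequality, $\|K^*y\|_j\lesssim\|y\|$.

**Lemma 1.**

(i) *Suppose $f$ vanishes outside a union of disjoint rectangular boxes in $D$ of diameter at most $H$, and has mean zero on each. Then $\|Kf\|\lesssim H^\nu\|f\|$.*

(ii) *If $j\ne d/2$ and $E\subset D$ has measure $v$, then $\|K1_E\|=\|1_EK^*\|\lesssim v^{\mu/d}$. If $j=d/2$, this holds with any smaller positive $\mu$.*

*Proof.* (i) Let $\varphi=K^*y$ with $\|y\|=1$, and split it at frequency $1/H$. Since $\nu\le\min(j,1)$, the high part has norm $O(H^\nu)$ and the gradient of the low part has norm $O(H^{\nu-1})$. Poincaré's inequality on each box gives $|\langle f,\varphi\rangle|\lesssim H^\nu\|f\|$.

(ii) We have $\langle1_Ef,e_k\rangle^2\le2^dv\|f\|^2$. With $R=v^{-1/d}$,
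$$\|K(1_Ef)\|^2\lesssim\Big(v\sum_{|k|\le R}|k|^{-2j}+R^{-2j}\Big)\|f\|^2\lesssim v^{2\mu/d}\|f\|^2 .$$
This uses only the upper bound on $\lambda_k$, so at $j=d/2$ we may decrease $j$. ∎

Let $n$ be a power of $2^d$. Divide $D_0$ into $n$ cubic *cells* of side $h=n^{-1/d}/2$. We identify vectors in $\mathbb R^n$ with step functions on the cells, extended by zero and normed in $M$. On the unit cube let
$$\psi(x)=(2x_1-1)\prod_l\big(x_l(1-x_l)\big)^{\lceil s\rceil+1}.$$
Let $\psi_i$ be $\psi$ transported affinely to cell $i$ and extended by zero. It has mean zero, and $|\psi_i|\le1$. For $\sigma\in\{\pm1\}^n$ and $\eta>0$, put
$$b_\sigma=\eta\sum_i\sigma_i\psi_i,\qquad a_\sigma=1+b_\sigma,\qquad (Xm)_i=h^{-d}\int\psi_im .$$
Then $\|X\|\le1$ and $X^*\xi=\sum_i\xi_i\psi_i$. We abbreviate $S_{a_\sigma}$ and $m^*_{a_\sigma}$ to $S_\sigma$ and $m_\sigma^*$. The subscript $1$ refers to the gain $a=1$.

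**Lemma 2.** *There are constants $c_0\in(0,1/2]$, $c_1>0$ and $n_0$ such that, for $n\ge n_0$ and $0<\eta\le c_0h^s$, we have $a_\sigma\in\mathcal A_s$ and*
$$\|m_\sigma^*-m_1^*\|\ge\tfrac12c_1\eta,\qquad \|m_\sigma^*-m_{\sigma'}^*\|\ge c_1\eta\Big(2\sqrt{\delta(\sigma,\sigma')}-\tfrac14\Big).$$
*Here $\delta$ is the relative Hamming distance.*

*Proof.* Membership follows from $\|b_\sigma\|_{C^s}\lesssim\eta h^{-s}$. The optimality condition $\alpha m_a^*=aK^*(u_d-S_am_a^*)$ gives
$$m_\sigma^*-m_1^*=b_\sigma m_1^*+K^*y+b_\sigma K^*y,\qquad y=\alpha^{-1}(S_1m_1^*-S_\sigma m_\sigma^*).$$
By (2), $\|y\|\lesssim\eta$. By Lemma 1(i), $\|XK^*\|=\|KX^*\|\lesssim h^\nu$. Therefore
$$\|X(m_\sigma^*-m_1^*)-\eta\sigma t\|\lesssim\eta(h^\nu+\eta),\qquad t_i=h^{-d}\int\psi_i^2m_1^*.\tag{3}$$
With $\lambda=\lambda_{(1,\dots,1)}$, we have $m_1^*=\frac{\lambda^2}{\lambda^2+\alpha}\prod_l\sin\pi x_l$. This function is bounded below on $D_0$, so $t_i\ge2^{d/2}c_1$ for some constant $c_1>0$. Thus $\|\sigma t\|\ge c_1$ and $\|(\sigma-\sigma')t\|\ge2c_1\sqrt{\delta(\sigma,\sigma')}$. For large $n_0$, the left side of (3) is at most $c_1\eta/8$. Both claims follow from $\|X\|\le1$. ∎

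For $t>0$, let $T_t(y)=(1-t/\|y\|)_+\,y$, with $T_t(0)=0$, denote soft thresholding on a Hilbert space. It is 1-Lipschitz in each of $t$ and $y$, and $\|T_t(y)-y\|\le t$.

## Appendix B. The query lower bound

If $j=d/2$, then $\mu$ denotes any fixed number in $(0,d/2)$ in this appendix.

**Lemma 3.** *There is $C_1$ such that, for every fixed $\|m\|\le1$, every integer $\ell\ge1$ and uniformly random $\sigma$,*
$$\mathbb P\Big(\|K(b_\sigma m)\|\ge C_1\eta\min(1,\ell/n)^{\mu/d}\Big)\le e^{-\ell}.$$

*Proof.* The case $\ell\ge n$ is immediate if $C_1>\|K\|$. Otherwise, remove the $\ell$ cells on which $m$ has the largest norm. By Lemma 1(ii), they contribute $O(\eta(\ell/n)^{\mu/d})$.

On the remaining cells, the numbers $p_i=\|m\|^2_{L^2(\text{cell }i)}$ satisfy $p_i\le1/\ell$ and $\sum p_i\le1$. Put $v_i=K(\psi_im)$ and $Z=\|\sum\sigma_iv_i\|$, summing over these cells. Lemma 1(ii) gives $\mathbb EZ^2=\sum\|v_i\|^2\lesssim n^{-2\mu/d}$, so $Z$ has median $O(n^{-\mu/d})$.

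For $\|y\|\le1$, let $q_i=\|K^*y\|^2_{L^2(\text{cell }i)}$. Then $\sum\langle v_i,y\rangle^2\le\sum p_iq_i$, which is at most $1/\ell$ times the sum of the $\ell$ largest $q_i$. By Lemma 1(ii),
$$V:=\sup_{\|y\|\le1}\sum\langle v_i,y\rangle^2\lesssim\ell^{-1}(\ell/n)^{2\mu/d}.$$
Talagrand's inequality states that $\mathbb P(Z>\operatorname{med}Z+t)\le4e^{-t^2/(8V)}$ (Ledoux and Talagrand 1991, Theorem 4.7). Take $t=6\sqrt{\ell V}$. ∎

*Proof of Proposition 1(a).* Put $\ell=\lceil\ln4Q\rceil$ and $\eta=c_0h^s$. Choose the smallest admissible $n\ge n_0$ with $C_1\eta\min(1,\ell/n)^{\mu/d}\le\epsilon$. Either $\eta\asymp1$, or minimality gives both $\eta\gtrsim\epsilon$ and $\eta(\ell/n)^{\mu/d}\gtrsim\epsilon$. Since $\eta\asymp n^{-s/d}$, in either case
$$\eta\gtrsim\epsilon+(\epsilon\,\ell^{-\mu/d})^{s/(s+\mu)}.$$
Define
$$G_\sigma(m)=Km+T_{\epsilon\max(1,\|m\|)}\big(K(b_\sigma m)\big).$$
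Its error on the unit ball is at most $\epsilon$, and its Lipschitz constant is at most $(1+\eta)\|K\|+\epsilon\le2\|K\|$. It is therefore an $\epsilon$-surrogate for $a_\sigma$.

Fix the random seed of an algorithm and run it on $G=K$. This fixes its queries and its output $\hat m$. By Lemma 3, with probability at least $3/4$ over $\sigma$, every query satisfies $\|K(b_\sigma m)\|<\epsilon\max(1,\|m\|)$. In that event $G_\sigma=K$ near every query, so the run on $G_\sigma$ also returns $\hat m$.

By Lemma 2, the set of $\sigma$ with $\|\hat m-m_\sigma^*\|<c_1\eta/8$ has relative Hamming diameter at most $1/16$. By Hoeffding's inequality, its probability is at most $e^{-n/3}$, which is below $1/4$ for large $n_0$. The error is thus at least $c_1\eta/8$ with probability at least $1/2$. Averaging over the seed gives a $\sigma$ with expected error at least $c_1\eta/16$. ∎

## Appendix C. The algorithms

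Fix a piecewise polynomial $\varphi\in C_c^{2\lceil j\rceil}(D)$, with rational coefficients and knots, that equals $1$ on $D_0$. Let $I\subset D_0$ be a cube of side $H$.

If $j\ge d/2$, put $\varphi_I=\varphi$. If $j<d/2$, transport $\varphi$ by the dilation and translation taking $D_0$ to $I$. The result $\varphi_I$ is supported in $D$, and $\|\varphi_I\|_r\lesssim H^{d/2-r}$ for $r=0,2$. Interpolation gives the same bound for $r=j$. In both cases,
$$\varphi_I=1\text{ on }I,\qquad\|\varphi_I\|_j\lesssim H^{d/2-\mu}.$$
Set $y_I=\sum_k\lambda_k^{-2}\langle\varphi_I,e_k\rangle Ke_k$. Then $K^*y_I=\varphi_I$ and $\|y_I\|\lesssim H^{d/2-\mu}$. Consequently, for $v$ supported in $I$ with $\|v\|\le1$,
$$|\langle G(v),y_I\rangle-\langle a,v\rangle|\le C\epsilon H^{d/2-\mu}.\tag{4}$$

Let $a_h$ be the cellwise $L^2$ projection of $a$ onto polynomials of degree less than $s$, with $a_h=1$ outside $D_0$. Taylor's theorem gives $\|a-a_h\|_{L^\infty}\lesssim h^s$. Both algorithms estimate $a_h$ by a function $\hat a$ equal to $1$ outside $D_0$, and return the optimal control for $\hat a$.

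*Proof of Proposition 2(a).* Take $H=h\asymp\epsilon^{1/(s+\mu)}$. On each cell, query an orthogonal basis of the polynomials of degree less than $s$, with rational coefficients and norms in $[1/2,1]$. Estimate the coefficients of $a_h$ by (4). This uses $O(h^{-d})$ queries. Equivalence of norms on polynomials gives
$$\|\hat a-a\|_{L^\infty}\lesssim\epsilon h^{-\mu}+h^s\lesssim\epsilon^{s/(s+\mu)}.$$
The error bound follows from (2).

We check the running time. The queries have rational grid averages, so the network is evaluated exactly. Each $\langle G(v),y_I\rangle=\sum_k\mathcal N_k(\bar v)\langle\varphi_I,e_k\rangle$ is a finite sum of elementary integrals.

Next, replace $S_{\hat a}$ by $Sm=K\Pi(\hat am)$, where $\Pi$ projects onto the modes $k\in\{1,\dots,R'\}^d$ and $R'\ge\epsilon^{-1/j}$ is polynomial in $1/\epsilon$. This changes the operator by $O(\epsilon)$. The control $S^*(\alpha+SS^*)^{-1}u_d$ is $\hat a$ times a sine polynomial. Its coefficients are obtained from a linear system of polynomial size and bounded condition number. Arithmetic with polynomially many bits and averaging on a polynomially fine grid add an error $O(\epsilon)$. ∎

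*Proof of Proposition 1(b).* Here $\mu=d/2$. Let $\Delta=\epsilon+(\epsilon/\sqrt{\log Q})^{2s/(2s+d)}$, and choose a dyadic $h\in[\Delta^{1/s},2\Delta^{1/s}]$.

Group the cells into cubes $I$ of side $H$. Let $V_I$ be the space of cellwise polynomials of degree less than $s$ on $I$. Choose the largest dyadic $H\in[h,1/2]$ with $5^{\dim V_I}\le\sqrt Q$. Then $H\asymp\min(1,h(\log Q)^{1/d})$.

For each $I$, query a $\frac12$-net of the unit sphere of $V_I$ with at most $5^{\dim V_I}$ points. The total number of queries is at most $\epsilon^{-d/s}\sqrt Q\le Q$.

Choose any $\hat a|_I\in V_I$ that satisfies (4), in place of $a$, at all net points. The function $a_h|_I$ is one such choice. The norm of an element of $V_I$ is at most twice its largest inner product with the net, so $\|\hat a-a_h\|_{L^2(I)}\lesssim\epsilon$. Summing squares over $I$ gives
$$\|\hat a-a\|\lesssim\epsilon H^{-d/2}+h^s\lesssim\Delta .$$
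Since $\sum_k|k|^{-2j}<\infty$, we have $\|K^*y\|_{L^\infty}\lesssim\|y\|$. Hence $\|S_{\hat a}-S_a\|=\|(\hat a-a)K^*\|\lesssim\Delta$, and (2) finishes the proof. ∎

## Appendix D. Hardness with known weights

Logarithms in this appendix have base two.

### D.1 A code that can be decoded on every box

Bisect $D_0$ repeatedly, cycling through the coordinate directions. This labels the cells by binary strings of length $\log n$. A *box* $I$ is the set of cells with a given prefix. If it has $n_I$ cells, its diameter is $O(hn_I^{1/d})$. We write $\operatorname{avg}_I$ and $\operatorname{rms}_I$ for the mean and the root mean square over $I$.

The *row* $r(i)$ of cell $i$ consists of the bits in the odd positions of its label. A box meets at most $\sqrt{2n_I}$ rows, each in the same number $\kappa_I\le\sqrt{2n_I}$ of cells. Identify the rows with distinct elements of the field $\mathbb F$ of order $n$.

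Draw independent uniform signs $g(i,z)$ for all cells $i$ and all $z\in\mathbb F$. For $N\le n$ and $w\in\{0,1\}^N$, define
$$p_w(r)=\sum_{l=1}^Nw_lr^{l-1},\qquad\sigma_i(w)=g\big(i,p_w(r(i))\big).$$
Let $\Lambda=C_2\sqrt N\log n$ with a large absolute constant $C_2$. Fix rational numbers $\tau_I\in[\Lambda n_I^{-1/4},2\Lambda n_I^{-1/4}]$.

**Lemma 4.** *There is a deterministic polynomial-time decoder with the following property, for large $n$ and with probability at least $0.99$ over $g$. For every box $I$ and every rational vector $y$ on $I$, its output on $(g,I,y)$ is a list containing all $w$ with*
$$|\operatorname{avg}_I(\sigma(w)y)|>\tau_I\operatorname{rms}_I(y).$$

*Proof.* We use two published results.

- An $l\times\kappa$ matrix of independent uniform signs has norm at most $C(\sqrt l+\sqrt\kappa+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin 2018, Theorem 4.4.5).
- Given $t$ distinct points of $\mathbb F^2$, one can list all polynomials of degree at most $N$ passing through more than $\sqrt{Nt}$ of them, in deterministic time polynomial in $t$, $N$ and $|\mathbb F|$. The first coordinates need not be distinct (Guruswami and Sudan 1999).

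For a box $I$, a row $r$ meeting it, and a nonempty $Z\subset\mathbb F$, consider the matrix $(g(i,z))$ indexed by $z\in Z$ and by $i\in I$ with $r(i)=r$. There are at most $2n^{2+l}$ such matrices with $|Z|=l$. Take $t^2=5l\ln n$ and apply a union bound. With probability at least $0.99$, all of them have squared norm at most $C_0(\kappa_I+|Z|\log n)$, for an absolute integer $C_0$. Assume this event.

Let $y_r$ be the restriction of $y$ to row $r$, and let $|\cdot|$ denote the Euclidean norm. Put
$$W(r,z)=\Big|\sum_{i\in I,\ r(i)=r}g(i,z)y_i\Big|.$$
Call $(r,z)$ *heavy* if $W(r,z)^2>2C_0|y_r|^2\log n$. If $Z$ is the set of heavy symbols in row $r$, then
$$\sum_{z\in Z}W(r,z)^2\le C_0(\kappa_I+|Z|\log n)|y_r|^2\le C_0\kappa_I|y_r|^2+\tfrac12\sum_{z\in Z}W(r,z)^2 .$$
The sum of $W^2$ over all heavy pairs is therefore at most $2C_0\kappa_I|y|^2$.

The decoder sorts the heavy pairs by decreasing $W$ and runs the Guruswami–Sudan algorithm on every initial segment. It outputs each $w$ for which $p_w$ is found.

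Suppose $w$ is not output. Let the $l$-th heavy pair on the graph of $p_w$ have position $t$ in the sorted list and weight $W_l$. Then $l\le\sqrt{Nt}$ and $tW_l^2\le2C_0\kappa_I|y|^2$, so
$$W_l\le\sqrt{2C_0N\kappa_I}\,|y|/l .$$
The heavy pairs on the graph thus have total weight $O(\sqrt{N\kappa_I}\,|y|\log n)$. By Cauchy–Schwarz over the rows, its other pairs have total weight $O(n_I^{1/4}|y|\sqrt{\log n})$. Hence
$$\Big|\sum_{i\in I}\sigma_i(w)y_i\Big|\le\Lambda n_I^{1/4}|y|.$$
Dividing by $n_I$ proves the claim. ∎

### D.2 Thresholding the perturbation

For each box there is a norm $\rho_I$ with $\operatorname{rms}_I\le\rho_I\le6\operatorname{rms}_I$ that a rational ReLU network of polynomial size computes exactly. To build it, approximate the planar Euclidean norm from above, within a factor $1+1/n$, by a norm $\max_l(p_l|u|+q_l|v|)$ with $O(n)$ nonnegative rational pairs $(p_l,q_l)$. Apply this norm successively to the coordinates, which loses a factor of at most $e$. Then multiply by a rational number in $[n_I^{-1/2},2n_I^{-1/2}]$.

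We use the orthogonal Haar basis of the step functions. It contains $1_{D_0}$, associated with the box $D_0$. It also contains, for each box with at least two cells, the difference of the indicators of its two halves. For a basis function $\chi$ with box $I$, put
$$c_\chi(x)=\operatorname{avg}_I(\sigma x\chi),\qquad t_\chi(x)=\tau_I(\rho_I(x)+1).$$
Thus $\sigma x=\sum_\chi c_\chi(x)\chi$. Define
$$\Phi_\sigma(x)=\sum_\chi T_{t_\chi(x)}(c_\chi(x))\,\chi .$$

**Lemma 5.** *We have $\|\Phi_\sigma(x)\|\le\|x\|$ and $\operatorname{Lip}(\Phi_\sigma)\lesssim\Lambda\log n$. If $\|x\|\le1$, then*
$$\|K(\sigma x-\Phi_\sigma(x))\|\lesssim h^\nu\Lambda\log n .$$

*Proof.* The first claim follows from orthogonality. For the others, suppose that $|\xi_\chi|\lesssim\tau_I\operatorname{rms}_I(f)$ for some step function $f$.

The part of $\sum\xi_\chi\chi$ coming from boxes of one size $n_I$ has norm $O(\Lambda n_I^{-1/4}\|f\|)$. For the mean-zero basis functions, Lemma 1(i) and $\nu\le d/4$ bound the image of this part under $K$ by a constant times
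$$(hn_I^{1/d})^\nu\Lambda n_I^{-1/4}\|f\|\le h^\nu\Lambda\|f\|.$$
The term $1_{D_0}$ obeys the same bound, because $n^{-1/4}\lesssim h^\nu$. Summing over the sizes gives
$$\Big\|\sum\xi_\chi\chi\Big\|\lesssim\Lambda\log n\,\|f\|,\qquad\Big\|K\sum\xi_\chi\chi\Big\|\lesssim h^\nu\Lambda\log n\,\|f\|.\tag{5}$$
Thresholding changes $c_\chi$ by at most $t_\chi$. The error bound follows from (5) with $f_i=|x_i|+1$.

For the Lipschitz bound, pass from $x$ to $x'$ first in the coefficients and then in the thresholds. The first step changes $\Phi_\sigma$ by at most $\|x-x'\|$. The second changes each coefficient by at most $\tau_I\rho_I(x-x')$, so (5) applies with $f=x-x'$. ∎

### D.3 Computing the perturbation without knowing its signs

Let $B=h^{-d}$.

**Lemma 6.** *Given $g$ and a Boolean formula $F$ on $N$ variables, one can construct in polynomial time a rational ReLU network $\Psi$ with the following behavior on $[-B,B]^n$.*

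(i) *If $F$ is unsatisfiable, then $\Psi=0$.*

(ii) *If $F$ has exactly one satisfying assignment $w$, and $g$ has the property in Lemma 4, then $\Psi=\Phi_{\sigma(w)}$.*

*Proof.* ReLU networks compute maxima, minima and scalar soft thresholds exactly. They simulate Boolean circuits using $\min$, $\max$ and $1-(\cdot)$, and this simulation keeps inputs from $[0,1]$ within $[0,1]$. Write $[y]=\min(1,\max(0,y))$.

*Rounding.* For $l=0,\dots,n$, let $L_l=\frac1n(\mathbb Z+\frac l{n+1})$. Put $\zeta=1/(4n(n+1))$ and
$$f_l(x)=\Big[\zeta^{-1}\min_i\operatorname{dist}(x_i,L_l)-1\Big].$$
Only the polynomially many lattice points in $[-B-1,B+1]$ matter. Each coordinate is at distance less than $2\zeta$ from at most one of the $n+1$ lattices. Hence $f_l(x)=1$ for some $l$.

Whenever $f_l(x)>0$, the numbers $[(x_i-\xi)/\zeta]$, for $\xi\in L_l$, are exact bits. They encode in unary the vector $\tilde x$ obtained by rounding $x$ down to $L_l$.

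*Decoding.* For each $l$, feed these numbers to a circuit that runs the decoder on $\tilde x\chi$ for every $\chi$, on the box of $\chi$, and tests every listed word in $F$. If it finds a satisfying word $w$, it outputs $(1,\beta)$, where $\beta_i=(1+\sigma_i(w))/2$. Otherwise it outputs the zero vector.

Call the simulated output $o_l$, and form $o=\max_l\min(f_l,o_l)$ componentwise. In case (i), $o=0$. In case (ii), uniqueness of $w$ gives $o=(\omega,\omega\beta)$ for some $\omega=\omega(x)\in[0,1]$.

In case (ii), we claim that
$$\Phi_{\sigma(w)}(x)\ne0\quad\Longrightarrow\quad\omega(x)=1.\tag{6}$$
Indeed, some $\chi$ then has $|c_\chi(x)|>t_\chi(x)$. Take $l$ with $f_l(x)=1$. Since $|\tilde x_i-x_i|\le1/n$ and $\tau_I\ge n^{-1/4}$,
$$|\operatorname{avg}_I(\sigma(w)\tilde x\chi)|>\tau_I(\operatorname{rms}_I(x)+1)-\tfrac1n\ge\tau_I\big(\operatorname{rms}_I(x)+\tfrac1n\big)\ge\tau_I\operatorname{rms}_I(\tilde x\chi).$$
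The decoder therefore finds $w$, which proves (6).

*Output.* Let $\operatorname{gate}(t,y)=\max(-tB,\min(tB,y))$. From $o$ and $x$, compute
$$v_i=2\operatorname{gate}([2\omega\beta_i],x_i)-x_i .$$
If $\omega\ge1/2$, then $v=\sigma(w)x$. The network returns
$$\Psi(x)=\sum_\chi\operatorname{gate}\Big([2\omega-1],\ T_{t_\chi(x)}\big(\operatorname{avg}_I(v\chi)\big)\Big)\chi .$$
In case (i) this is zero. In case (ii) there are three possibilities.

- If $\omega=1$, the gates act as the identity, because all coefficients are bounded by $B$. Thus $\Psi(x)=\Phi_{\sigma(w)}(x)$.
- If $1/2\le\omega<1$, the gates receive the coefficients of $\Phi_{\sigma(w)}(x)$, which vanish by (6).
- If $\omega<1/2$, the gates return zero, and $\Phi_{\sigma(w)}(x)=0$ by (6). ∎

Since $\Psi$ equals $\Phi_{\sigma(w)}$ exactly, it inherits the Lipschitz bound of Lemma 5, however steep its internal layers are.

### D.4 Proof of Proposition 2(b)

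By Valiant and Vazirani (1986), $\mathrm{NP}\subseteq\mathrm{BPP}$ follows from any bounded-error polynomial-time algorithm that distinguishes unsatisfiable formulas from formulas with exactly one satisfying assignment. Let $F$ be a formula of one of these two kinds, on $N$ variables.

*Parameters.* Since $\theta(s+\nu)>s$, there are rational numbers $s',s'',\gamma$ with
$$s<s'<s''<s'+\nu,\qquad\theta s''>s',\qquad0<\gamma<\min(s',\,s'+\nu-s'').$$
Choose $h\le h_0N^{-1/\gamma}$, where $h_0$ is a small constant, so that $1/h$ is polynomial in $N$ and $h$, $\eta=h^{s'}$ and $\epsilon=h^{s''}$ are integer powers of two. Then $N\le n$, $\Lambda\log n\le h^{-\gamma}$, and Lemma 2 applies. As $h\to0$,
$$\eta\Lambda\log n=o(1),\qquad\eta h^\nu\Lambda\log n=o(\epsilon),\qquad\epsilon^\theta=o(\eta).\tag{7}$$

*The surrogate.* Let $h'=h^A$ and $R=1/h'$, where $A$ is a large fixed integer. Let $P$ average over the grid of mesh $h'$ on $D$, and let $\Pi$ project onto the modes $k\in\{1,\dots,R\}^d$. On step functions of this grid, approximate $\Pi$ within $h'$ in operator norm by a map $\tilde\Pi$ whose matrix, from grid values to sine coefficients, is rational.

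Draw $g$, build $\Psi$ by Lemma 6, and set
$$G(m)=K\tilde\Pi\big(Pm+\eta\Psi(\operatorname{clip}(XPm))\big).$$
Here $\operatorname{clip}$ truncates each coordinate to $[-B,B]$. The map $XP$ is a rational linear function of the grid averages. Thus $G$ is a network surrogate, and it is constructed in polynomial time.

Suppose $F$ has the unique satisfying assignment $w$ and $g$ has the property in Lemma 4. Put $\sigma=\sigma(w)$. Lemmas 5 and 6, together with (7), give $\operatorname{Lip}(G)\le(1+o(1))\|K\|$.

For $\|m\|\le1$, put $x=XPm$. Then $\|x\|\le1$, clipping has no effect, and
$$\begin{aligned}S_\sigma m-G(m)={}&S_\sigma(m-Pm)+K(b_\sigma Pm-\eta\sigma x)\\&+\eta K(\sigma x-\Phi_\sigma(x))+K(\mathrm{Id}-\tilde\Pi)(Pm+\eta\Phi_\sigma(x)).\end{aligned}$$
We bound the four terms in order.

1. Write $a_\sigma=Pa_\sigma+(a_\sigma-Pa_\sigma)$. Lemma 1(i) and $\operatorname{Lip}(a_\sigma)\lesssim1/h$ give the bound $O((h')^\nu+h'/h)$.
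2. The function $\eta\sigma x$ is the cellwise mean of $b_\sigma Pm$. Lemma 1(i) gives $O(\eta h^\nu)$.
3. Lemma 5 gives $O(\eta h^\nu\Lambda\log n)$.
4. Assumption (1) and the choice of $\tilde\Pi$ give $O(R^{-j}+h')$.

For large $A$, all four terms are $o(\epsilon)$. Hence, for small $h_0$, $G$ is an $\epsilon$-surrogate for $a_\sigma$.

If $F$ is unsatisfiable, then $G=K\tilde\Pi P$. The first and fourth estimates show that $G$ is an $\epsilon$-surrogate for $a=1$.

*The decision.* Run the assumed algorithm on $G$, stopping it at its time bound. Compute $\|\hat m-m_1^*\|$ to within $c_1\eta/16$, using the explicit formula for $m_1^*$. Declare $F$ satisfiable if the result exceeds $c_1\eta/4$.

By (7), a successful run has error at most $c_1\eta/8$. The true optimal control is $m_1^*$ if $F$ is unsatisfiable. Otherwise, by Lemma 2, it is at distance at least $c_1\eta/2$ from $m_1^*$. The decision is therefore correct with probability at least $0.99\cdot\frac23>\frac12$, and repetition gives a bounded-error algorithm. ∎
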